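# On the Minimal Order of the Moment of Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of a linear stochastic system of order $n$, driven by a linear stochastic signal generator of order $\nu$, is described by a moment which Scarciotti and Teel compute on-line from $n\nu$ stochastic differential equations. In this paper we determine how many equations are necessary. We assume that the Lyapunov exponents of the system lie strictly below those of the generator and, without loss of generality, that the system is observable. We show that the moment is the steady-state output of a polynomial model whose order $r$ is the rank of a matrix computed off-line. Almost surely, every smooth time-invariant model of lower order has either a divergent state or an error which does not tend to zero. If $n>\nu$ and the generator is observable, then $r=n\nu$ for generic systems. The clause on divergence cannot be removed: with $d$ Brownian motions, a divergent model of order $d+1$ always reproduces the moment.

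## I. Introduction

Models in which noise multiplies the state and the input arise whenever the parameters of a plant fluctuate, and their simulation becomes expensive as the order grows. Several reduction methods have therefore been carried over to stochastic differential equations. For linear systems, balanced truncation and optimization-based methods are treated in [1], [2], and exact reduction by linear projections in [3]. Moment matching has a different objective: the model must have the same steady-state output as the system for the inputs produced by a given signal generator [4]. For deterministic linear systems this steady state is encoded in the constant solution of a Sylvester equation, which is computed off-line. Projections on quadratic manifolds have recently been used for deterministic moment matching in [5].

The stochastic theory is due to Scarciotti and Teel [6]; see [7] for its use in output regulation. Their Theorem 1 assumes that the Lyapunov exponents of the system are negative and that those of the generator are zero. It states that the steady-state output is $CX_t\omega_t$, where $\omega_t$ is the state of the generator and $X_t$ solves a stochastic Sylvester equation. Since $X_t$ depends on the noise, its $n\nu$ entries have to be integrated on-line. The authors ask [6, Sections V and VII] whether the moment $CX_t$ can be obtained exactly without computing $X_t$, and whether a model can match the steady state without computing the moment.

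In this paper we address both questions for linear systems, measuring complexity by the number of states. We require only that the exponents of the system lie strictly below those of the generator. Under this condition we strengthen [6, Theorem 1] by replacing the Sylvester equation with a polynomial equation of an explicit order $r\le n\nu$ (Theorem 1). For observable systems we prove that $r$ is the least order of a smooth time-invariant model which reproduces the moment and does not diverge. We also show that the error of smaller non-divergent models, if they are complete, has a positive floor which is independent of the model (Theorem 2).

Under the hypotheses of [6], and for models with access to $\omega_t$, we obtain a lower bound for the second question. It is attained on a fibre bundle for generic $\omega_0$, and it gives the least order when the flow of the generator and its inverse are bounded (Theorem 3). For $n>\nu$, an observable generator and generic systems, these orders are $n\nu$ and $n$, so that no state can be saved (Theorem 4 and Corollary 1). In contrast, if the state may diverge, then $d+1$ states always reproduce the moment, where $d$ is the number of Brownian motions (Theorem 5).

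Several ingredients are classical. First, the existence of the steady state follows from the theory of random affine recursions [8], [9], and we do not claim it as new. Second, Lie ranks determine the order of realizations of a given input-output map [10], [11], and this has been transferred to diffusions; see [12] and the work of Hijab discussed there. Those results concern exact equality of outputs from a given initial state, whereas here the error only tends to zero. Theorem 5 shows that the difference is real. Third, the graded coordinates in Lemma 2 are of the kind used by Crouch [13], and the fact that contractions force polynomial structure appears in [14]. Finally, we borrow the control-theoretic view of recurrence from [15], the use of the Borsuk–Ulam theorem for lower bounds from [16], and the rounding of a register by a differential equation from [17].

Section II states the problems and Section III constructs the steady state. Section IV proves minimality, Section V treats generic systems, and Section VI treats divergent models. Section VII concludes the paper. The results quoted from the literature are listed in the Appendix as (F1)–(F5).

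**Notation.** $W=(W^1,\dots,W^d)$ is a two-sided standard Brownian motion and $W^0_t=t$. The symbol $\circ$ marks Stratonovich integrals. The Euclidean or Frobenius norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\sigma(\cdot)$ is the spectrum. Smooth means $C^\infty$, and $\mathfrak{sl}_n$ is the Lie algebra of real $n\times n$ matrices with zero trace. Limit points of a process are taken as $t\to\infty$, and a process which explodes has none. A process *diverges* if it has no limit point in its state space.

## II. Problem formulation

In this section we introduce the systems, the Sylvester equation and the two problems. Consider the system

$$dx_t=(Ax_t+Bu_t)dt+\sum_{k=1}^d(F_kx_t+G_ku_t)dW^k_t,\qquad y_t=Cx_t, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t,y_t\in\mathbb R$, and the signal generator

$$d\omega_t=S\omega_tdt+\sum_{k=1}^dJ_k\omega_tdW^k_t,\qquad u_t=L\omega_t, \tag{2}$$

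with $\omega_t\in\mathbb R^\nu$. Let $\Phi_t$ and $\Sigma_t$ be their fundamental matrices. The extreme Lyapunov exponents of $\Phi_t$ are the almost sure constants

$$\lambda^+(\Phi)=\lim_{t\to\infty}\tfrac1t\log\|\Phi_t\|,\qquad \lambda^-(\Phi)=-\lim_{t\to\infty}\tfrac1t\log\|\Phi_t^{-1}\|,$$

and similarly for $\Sigma_t$. Set $\gamma=\lambda^-(\Sigma)-\lambda^+(\Phi)$ and $\Gamma=\lambda^+(\Sigma)-\lambda^-(\Phi)$.

**Assumption 1.** $\gamma>0$.

**Assumption 2.** No nonzero subspace of $\ker C$ is invariant under $A,F_1,\dots,F_d$.

**Assumption 3.** $\lambda^+(\Phi)<0$ and $\lambda^-(\Sigma)=\lambda^+(\Sigma)=0$.

Assumption 2 is not restrictive, because factoring out the largest such subspace preserves the output and does not decrease $\gamma$. Assumption 3 is the hypothesis of [6, Theorem 1], and it implies Assumption 1.

The interconnection of (1) and (2), with state $z_t=(x_t,\omega_t)$, is

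$$dz_t=\sum_{k=0}^dM_kz_t\circ dW_t^k, \tag{3}$$

where, for $k\ge1$,

$$M_k=\begin{bmatrix}F_k&G_kL\\0&J_k\end{bmatrix},\qquad \hat A=\begin{bmatrix}A&BL\\0&S\end{bmatrix},\qquad M_0=\hat A-\frac12\sum_{k=1}^dM_k^2 .$$

Let $\mathfrak g$ be the Lie algebra generated by $M_0,\dots,M_d$, and let $\mathcal G$ be the group generated by its exponentials. The transition matrix $g_{t,s}$ of (3) takes values in $\mathcal G$.

We write a block triangular matrix as $M=\left[\begin{smallmatrix}M^a&M^b\\0&M^s\end{smallmatrix}\right]$. For $X\in\mathbb R^{n\times\nu}$ and an invertible block triangular $g$, define

$$\mathcal S_M(X)=M^aX-XM^s+M^b,\qquad g\cdot X=(g^aX+g^b)(g^s)^{-1}. \tag{4}$$

The matrix $g$ maps the graph $\{(X\omega,\omega)\}$ of $X$ onto the graph of $g\cdot X$. Hence (4) defines a group action, the flow of the vector field $\mathcal S_M$ is $e^{tM}\cdot X$, and $M\mapsto\mathcal S_M$ preserves brackets up to sign. Moreover,

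$$g^a\,\mathcal S_M(X)\,(g^s)^{-1}=\mathcal S_{gMg^{-1}}(g\cdot X). \tag{5}$$

The stochastic Sylvester equation is

$$dX_t=\sum_{k=0}^d\mathcal S_{M_k}(X_t)\circ dW^k_t , \tag{6}$$

and its solutions satisfy $X_t=g_{t,s}\cdot X_s$. For $d=1$ its Itô form is the equation in [6, Theorem 1]. We show below that under Assumption 1 it has a unique stationary solution. From now on $X_t$ denotes this solution, and $CX_t$ is called the *moment*.

**Definition 1.** A *moment model of order $q$* is a system

$$d\zeta_t=\sum_{k=0}^dv_k(\zeta_t)\circ dW_t^k,\qquad \zeta_t\in\mathbb R^q, \tag{7}$$

with a deterministic initial condition and an output $\tilde c(\zeta_t)\in\mathbb R^{1\times\nu}$, where $v_k$ and $\tilde c$ are smooth. It *reproduces the moment* if $\tilde c(\zeta_t)-CX_t\to0$ almost surely. It is *complete* if the vector field $v_0+\sum_{k\ge1}w_kv_k$ is forward complete for every $w\in\mathbb R^d$.

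For instance, a model is complete if the $v_k$ have linear growth. As in [6], the model is driven by the same Brownian motion as the system.

**Problem 1.** Determine the least order of a moment model which reproduces the moment and almost surely does not diverge.

The second problem concerns the response to one input. A *response model of order $q$* is a smooth system

$$d\zeta_t=\sum_{k=0}^dv_k(\zeta_t,\omega_t)\circ dW^k_t,\qquad\tilde y_t=\tilde h(\zeta_t,\omega_t),\qquad \zeta_t\in\mathbb R^q. \tag{8}$$

Its state is the pair $(\zeta_t,\omega_t)$. We allow this pair to evolve on a bundle with fibre $\mathbb R^q$ over an open invariant set of states of the generator, with equations of the form (8) in local trivializations. The class includes the models of [6, Problem 1], which depend on $\omega_t$ only through $u_t$.

**Problem 2.** Determine the least order of a response model which, almost surely, satisfies $y_t-\tilde y_t\to0$ and does not diverge.

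## III. Steady state of stochastic systems

In this section we first establish the existence of the steady state and then describe it with $r$ equations.

### A. Existence of the steady state

For any solutions $X'_t$ and $X''_t$ of (6), the pair $(X'_t\omega_t,\omega_t)$ solves (3), and

$$X'_t-X''_t=\Phi_t(X'_0-X''_0)\Sigma_t^{-1},\qquad x_t-X'_t\omega_t=\Phi_t(x_0-X'_0\omega_0). \tag{9}$$

**Proposition 1.** Equation (6) has a stationary solution to which every solution converges almost surely if and only if Assumption 1 holds. In this case the stationary solution is unique, and $X_t=\lim_{s\to-\infty}g_{t,s}\cdot X$ for every constant matrix $X$.

*Proof:* The linear part of $X\mapsto g_{t,0}\cdot X$ has norm $\|\Phi_t\|\|\Sigma_t^{-1}\|$, with exponential rate $-\gamma$. At integer times it is a product of i.i.d. matrices. If all solutions converge to the same one, then this norm tends to zero, and (F1) gives $\gamma>0$.

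Conversely, let $\gamma>0$. By (F1), the linear part of $X\mapsto g_{0,-j}\cdot X$ decays exponentially as $j\to\infty$. The variables $\sup_{s\in[-j-1,-j]}|g_{-j,s}\cdot X-X|$ are identically distributed and integrable, so they grow subexponentially by the Borel–Cantelli lemma. Hence $g_{0,s}\cdot X$ converges as $s\to-\infty$, to a limit which does not depend on $X$. Shifting time gives an adapted stationary solution $X_t$, which attracts every solution by (9).

If $X'_t$ is another stationary solution, then $X'_0-X_0$ is the image of the tight sequence $X'_{-j}-X_{-j}$ under linear maps which tend to zero. Thus $X'_0=X_0$. □

### B. A description with $r$ equations

The drift $M_0$ need not be stable, since the system may be stabilized by the noise. The next result provides a substitute. Let $\mathfrak r$ be the radical of $\mathfrak g$. By (F2) we can fix $H\in\mathfrak r$ such that $M_0-H\in[\mathfrak g,\mathfrak g]$.

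**Lemma 1.** The real parts of the eigenvalues of $H^a$ lie in $[\lambda^-(\Phi),\lambda^+(\Phi)]$, and those of $H^s$ lie in $[\lambda^-(\Sigma),\lambda^+(\Sigma)]$.

*Proof:* Choose an orthonormal basis of $\mathbb C^n$ in which all $M^a$, $M\in\mathfrak g$, are block triangular with irreducible diagonal blocks. Fix one such block, of size $m$, and indicate it by a prime. By (F2), $H'=\mu I$ for some $\mu\in\mathbb C$. Since commutators have zero trace, $\operatorname{tr}M_0'=m\mu$. Liouville's formula gives

$$\det\Phi'_t=\exp\Big(m\mu t+\sum_{k\ge1}W_t^k\operatorname{tr}M'_k\Big),$$

so that $\frac1t\log|\det\Phi'_t|\to m\operatorname{Re}\mu$. The claim follows from $\|\Phi_t^{-1}\|^{-m}\le|\det\Phi'_t|\le\|\Phi_t\|^m$. The proof for $H^s$ is the same. □

Under Assumption 1 the spectra of $H^a$ and $H^s$ are therefore disjoint. We define $\Pi$, $T$ and $r$ by

$$H^a\Pi-\Pi H^s+H^b=0,\qquad T=\{\mathcal S_M(\Pi):M\in\mathfrak g\},\qquad r=\dim T. \tag{10}$$

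The *real part* of a real linear map is the map which acts as $\operatorname{Re}\mu$ on the generalized eigenspace of each eigenvalue $\mu$. It is diagonalizable over $\mathbb R$ and is a polynomial in the original map.

Let $D$ be the real part of $H$. Then $\operatorname{ad}D$ is the real part of $\operatorname{ad}H$, so conjugation by $e^{tD}$ preserves $\mathfrak g$ and all its ideals. The graph of $\Pi$ is invariant under $H$, hence under $D$. Consequently

$$e^{tD}\cdot(\Pi+Y)=\Pi+e^{-t\Delta}Y,\qquad \Delta Y:=YD^s-D^aY. \tag{11}$$

By Lemma 1, $\Delta$ is diagonalizable with eigenvalues in $[\gamma,\Gamma]$. We use these dilations through the following lemma.

**Lemma 2.** Let $\mathfrak a$ be a Lie algebra of affine vector fields on a finite-dimensional real vector space, and let $\mathfrak a(x)=\{V(x):V\in\mathfrak a\}$. Let $\Delta$ be diagonalizable with eigenvalues in $[\gamma,\Gamma]\subset(0,\infty)$. Suppose that $x\mapsto e^{t\Delta}V(e^{-t\Delta}x)$ belongs to $\mathfrak a$ for all $V\in\mathfrak a$ and $t\in\mathbb R$. Then:

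(i) $\dim\mathfrak a(x)\ge\dim\mathfrak a(0)$ for all $x$.

(ii) Let $P$ be a projection onto $\mathfrak a(0)$ which commutes with $\Delta$. The orbit of $0$ under the flows of $\mathfrak a$ is $\varphi(\mathfrak a(0))$, where $\varphi$ is a polynomial map of degree at most $\Gamma/\gamma$ with $P\varphi(\xi)=\xi$. The tangent space to this orbit at $x$ is $\mathfrak a(x)$.

*Proof:* We have $\mathfrak a(e^{-t\Delta}x)=e^{-t\Delta}\mathfrak a(x)$ and $e^{-t\Delta}x\to0$. Claim (i) follows from the lower semicontinuity of the rank.

Say that $V$ has weight $w$ if $e^{t\Delta}V(e^{-t\Delta}x)=e^{wt}V(x)$. The algebra $\mathfrak a$ is spanned by fields which have a weight. Let $E_w=\ker(\Delta-wI)$. If $V(x)=Qx+b$ has weight $w$, then $b\in E_w$ and $QE_{w'}\subset E_{w'+w}$. In particular $\mathfrak a(0)$ is $\Delta$-invariant, so a projection $P$ exists.

Choose $V_1,\dots,V_m\in\mathfrak a$, with weights $w_i\ge\gamma$, such that the $V_i(0)$ form a basis of $\mathfrak a(0)$. Let

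$$\psi(\theta)=\exp(\theta_1V_1)\cdots\exp(\theta_mV_m)(0),$$

where $\exp(\theta V)$ is the flow of $V$ at time $\theta$. The linear parts of the $V_i$ are nilpotent, so $\psi$ is a polynomial. Its linear term is $\sum_i\theta_iV_i(0)$, and the coefficient of $\theta_1^{k_1}\cdots\theta_m^{k_m}$ lies in $E_{\sum k_iw_i}$.

In the basis $V_i(0)$, the $i$-th coordinate of $P\psi(\theta)$ is therefore $\theta_i$ plus a polynomial in those $\theta_j$ for which $w_j<w_i$. Thus $P\psi$ has a polynomial inverse. Set $\varphi=\psi\circ(P\psi)^{-1}$. Then $P\varphi(\xi)=\xi$ and $\varphi(e^{t\Delta}\xi)=e^{t\Delta}\varphi(\xi)$. The last identity shows that a monomial of degree $j$ can occur in $\varphi$ only if $j\gamma\le\Gamma$.

The image of $\psi$ is a graph, hence a closed submanifold of dimension $m$. The flows of $\mathfrak a$ preserve $\mathfrak a$, so $\dim\mathfrak a(\psi(\theta))=m$ and $\partial\psi/\partial\theta_i\in\mathfrak a(\psi(\theta))$. The tangent space at $\psi(\theta)$ therefore equals $\mathfrak a(\psi(\theta))$. Being closed and tangent to $\mathfrak a$, the image is invariant. Since it contains $0$ and is contained in the orbit of $0$, it is that orbit. □

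We can now state the strengthened form of [6, Theorem 1]. Let $\mathcal M=\mathcal G\cdot\Pi$, and identify $T$ with $\mathbb R^r$.

**Theorem 1.** Suppose that Assumption 1 holds. Then

$$r=\min_X\,\dim\{\mathcal S_M(X):M\in\mathfrak g\}.$$

There are a projection $P$ onto $T$ and a polynomial map $\varphi$, of degree at most $\Gamma/\gamma$, such that $\mathcal M=\Pi+\varphi(T)$ and the moment model

$$d\xi_t=\sum_{k=0}^dP\,\mathcal S_{M_k}\big(\Pi+\varphi(\xi_t)\big)\circ dW_t^k,\qquad c(\xi)=C\big(\Pi+\varphi(\xi)\big), \tag{12}$$

of order $r$, has the following properties. It is complete, and it has a stationary solution $\xi^*_t$ with $X_t=\Pi+\varphi(\xi^*_t)$. For all $\xi_0$, $x_0$ and $\omega_0$, almost surely $\xi_t$ does not diverge and

$$\limsup_{t\to\infty}\tfrac1t\log|c(\xi_t)-CX_t|\le-\gamma,\qquad\limsup_{t\to\infty}\tfrac1t\log|y_t-c(\xi_t)\omega_t|\le\lambda^+(\Phi). \tag{13}$$

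*Proof:* By (5) and (11), Lemma 2 applies to the fields $Y\mapsto\mathcal S_M(\Pi+Y)$, $M\in\mathfrak g$. It gives the formula for $r$ and the maps $P$ and $\varphi$.

The map $\xi\mapsto\Pi+\varphi(\xi)$ is a diffeomorphism onto $\mathcal M$, with inverse $X\mapsto P(X-\Pi)$. It conjugates (12) with the restriction of (6) to $\mathcal M$. Since $\mathcal M$ is $\mathcal G$-invariant, (12) is complete, its solutions are global, and $\Pi+\varphi(\xi_t)$ solves (6). Hence (13) follows from (9).

Since $\mathcal M$ is closed, $X_t=\lim_{s\to-\infty}g_{t,s}\cdot\Pi$ belongs to $\mathcal M$, and we set $\xi_t^*=P(X_t-\Pi)$. Finally, $\xi_t-\xi_t^*\to0$, and a stationary process has a limit point almost surely. □

**Remark 1.** A basis of $\mathfrak g$ is found by taking brackets until the dimension, which is at most $(n+\nu)^2$, stops growing. By (F2), $\mathfrak r$ and $H$ are then obtained from linear equations. Thus $r$ is computed with polynomially many arithmetic operations. If there is no noise, then $H=M_0$, $r=0$, and $\Pi$ solves the classical Sylvester equation. If $\Gamma<2\gamma$, then $\varphi$ is linear.

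**Remark 2.** Since $\Pi+\varphi(\xi_t)$ solves (6), $c(\xi_t)$ can be used as the output map of the models in [6, Proposition 2]. These then have $\nu+r$ states in total, in place of $\nu+n\nu$.

## IV. Reduced-order models

In this section we prove lower bounds on the order. The models are not assumed to be stable or to have a steady state, so we work with their limit points.

### A. Limit sets

Let $Z_0,\dots,Z_d$ be smooth vector fields on a manifold, and let $Z_w=Z_0+\sum_{k\ge1}w_kZ_k$ for $w\in\mathbb R^d$. We call a set *control invariant* if it is forward invariant under the flow of every $Z_w$, for as long as that flow is defined. If a smooth function vanishes on such a set, then so do its derivatives along all $Z_w$, hence along all $Z_k$. By induction, all its iterated derivatives along the $Z_k$ vanish there.

**Lemma 3.** Let $dp_t=\sum_kZ_k(p_t)\circ dW^k_t$, with $p_0$ independent of $(W_t)_{t\ge0}$. Almost surely, the set $\Lambda$ of limit points of $p_t$ is control invariant.

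*Proof:* Fix a rational $w$, a rational $\tau>0$, and two sets $U,U'$ from a countable base of relatively compact open sets. Suppose that the flow of $Z_w$ at time $\tau$ is defined on $\bar U$ and maps it into $U'$.

By (F3), the probability that the solution from $p$ is in $U'$ at time $\tau$ is positive for every $p\in\bar U$. It is lower semicontinuous in $p$, so it has a positive lower bound on $\bar U$. Apply the strong Markov property at visits to $\bar U$ separated by at least $\tau$, and then the conditional Borel–Cantelli lemma. Almost surely, if $\bar U$ is visited at arbitrarily large times, then so is $U'$.

There are countably many choices of $(w,\tau,U,U')$. Hence almost surely, for rational $w$ and $\tau$, the flow maps into $\Lambda$ every point of $\Lambda$ at which it is defined. Since $\Lambda$ is closed, the same holds for all $w$ and $\tau$. □

We apply this to a cascade with state $(x,\omega,\zeta)$, where $\zeta$ has dimension $q$, and with smooth fields and error

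$$Z_k=\big(f_k(x,\omega),\,s_k(\omega),\,v_k(\zeta,\omega)\big),\qquad e=h(x)-\tilde h(\zeta,\omega).$$

The error may be vector-valued, and $\omega$ may be absent. Let $V_k=(f_k,s_k)$. Let $\mathcal V(x,\omega)$ be the space of vectors $a$ such that $(a,0)$ is the value at $(x,\omega)$ of a field in the Lie algebra generated by the $V_k$. We call $(x,\omega)$ *observable* if the Jacobians $\partial_x(V_{i_1}\cdots V_{i_j}h)$, $j\ge0$, have no common nonzero null vector at that point.

**Lemma 4.** Almost surely on the event $\{e_t\to0\}$, every limit point $(x^*,\omega^*,\zeta^*)$ with $(x^*,\omega^*)$ observable satisfies $q\ge\dim\mathcal V(x^*,\omega^*)$.

*Proof:* The function $e$ vanishes on $\Lambda$. By Lemma 3, so do all its iterated derivatives. Every field in the Lie algebra generated by the $Z_k$ has the form $Z=(f(x,\omega),s(\omega),v(\zeta,\omega))$, and $(f,s)$ ranges over the Lie algebra generated by the $V_k$.

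Suppose that $s(\omega^*)=0$ and $v(\zeta^*,\omega^*)=0$. The function $ZZ_{i_1}\cdots Z_{i_j}e$ is a linear combination of iterated derivatives of $e$. Thus, at the limit point,

$$0=ZZ_{i_1}\cdots Z_{i_j}e=\partial_x(V_{i_1}\cdots V_{i_j}h)\,f(x^*,\omega^*).$$

By observability, $f(x^*,\omega^*)=0$. On the space of fields with $s(\omega^*)=0$, the vector $f(x^*,\omega^*)$ is therefore a linear function of $v(\zeta^*,\omega^*)\in\mathbb R^q$. This proves the inequality. □

The model might return to a compact set only at times when $x_t$ is large. For linear systems the next result excludes this.

**Lemma 5.** Let $f_k(x,\omega)=Q_kx+b_k(\omega)$ and $h(x)=\bar Cx$. Suppose that the matrices $\bar CQ_{i_1}\cdots Q_{i_j}$, $j\ge0$, have no common nonzero null vector. Then every point is observable. Moreover, almost surely on $\{\limsup|e_t|<\infty\}$, every limit point of $(\omega_t,\zeta_t)$ is the projection of a limit point of $(x_t,\omega_t,\zeta_t)$.

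*Proof:* These matrices are the Jacobians in the definition of observability, which gives the first claim.

Map $x$ to the point $(Y,\eta)=(x,1)/\sqrt{1+|x|^2}$ of the unit sphere. The field $f_k$ extends smoothly to the sphere as the tangential part of $(Q_kY+\eta b_k(\omega),0)$. The equator $\eta=0$ is invariant, and on it the field is $Q_kY-(Y^\top Q_kY)Y$.

Let $\Lambda_0$ be the set of limit points of $(Y_t,\eta_t,\omega_t,\zeta_t)$ with $\eta=0$. It is control invariant by Lemma 3. Since $\bar CY_t=\eta_t(e_t+\tilde h(\zeta_t,\omega_t))$, we have $\bar CY=0$ on $\Lambda_0$. Differentiating repeatedly gives $\bar CQ_{i_1}\cdots Q_{i_j}Y=0$ on $\Lambda_0$ for all indices. This forces $Y=0$, whereas $|Y|=1$ on the equator. Hence $\Lambda_0$ is empty, and the claim follows from the compactness of the sphere. □

### B. Minimal order of the moment

Together with Theorem 1, the next result solves Problem 1.

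**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and consider moment models of order $q<r$.

(i) For each such model, almost surely, either $\zeta_t$ diverges or $\limsup_{t\to\infty}|\tilde c(\zeta_t)-CX_t|>0$.

(ii) There is $\delta>0$, depending only on (1) and (2), such that for each such model which is complete, almost surely, either $\zeta_t$ diverges or $\limsup_{t\to\infty}|\tilde c(\zeta_t)-CX_t|\ge\delta$.

In particular, the least order in Problem 1 is $r$.

*Proof:* We use Lemmas 4 and 5 with $X$ in place of $x$, with no $\omega$, and with $Q_kY=M_k^aY-YM^s_k$.

To check the hypothesis of Lemma 5, let $\mathcal N$ be the set of $Y$ such that $CQ_{i_1}\cdots Q_{i_j}Y=0$ for all indices. It is invariant under each $Q_k$. If a matrix $R$ satisfies $RY=0$ for all $Y\in\mathcal N$, then $RM_k^aY=RQ_kY+RYM^s_k=0$ for all $Y\in\mathcal N$. Starting from $R=C$, we find that $CM^a_{i_1}\cdots M^a_{i_j}Y=0$ for all indices. Assumption 2 gives $\mathcal N=\{0\}$.

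(i) Suppose that $\zeta_t$ does not diverge and that the error tends to zero. By Lemma 5 there is a limit point $(X^*,\zeta^*)$. Lemma 4 and Theorem 1 give $q\ge\dim\{\mathcal S_M(X^*):M\in\mathfrak g\}\ge r$, a contradiction.

(ii) Let $M_w=M_0+\sum_{k\ge1}w_kM_k$, and let $\mathcal G^+$ be the semigroup generated by the matrices $e^{\tau M_w}$, $\tau\ge0$. Its elements correspond to piecewise constant controls. Fix $X^\circ\in\mathcal M$ in the support of the law of $X_0$. We record three properties which do not involve the model.

First, every $X$ is mapped into any given neighborhood of $X^\circ$ by some element of $\mathcal G^+$. This follows from (F3), because $g_{t,0}\cdot X$ converges in law to $X_0$.

Second, apply (F4) on $\mathcal M$. There are controls $w^1,\dots,w^r$ and $\tau^\circ\in(0,\infty)^r$ such that, with $g(\tau)=e^{\tau_rM_{w^r}}\cdots e^{\tau_1M_{w^1}}$, the map $\tau\mapsto g(\tau)\cdot X^\circ$ has rank $r$ at $\tau^\circ$. It is thus injective near $\tau^\circ$. By compactness there are a small sphere $\mathbb S\subset\mathbb R^r$ centered at zero, a neighborhood $U$ of $X^\circ$ and $\kappa_1>0$ such that

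$$|g(\tau^\circ+\theta)\cdot X-g(\tau^\circ-\theta)\cdot X|\ge\kappa_1\qquad\text{for all }\theta\in\mathbb S,\ X\in U .$$

Third, there is $\kappa_2>0$ such that

$$\sup_{g\in\mathcal G^+}|Cg^aY(g^s)^{-1}|\ge\kappa_2|Y|\qquad\text{for all }Y. \tag{14}$$

In fact, the left-hand side is homogeneous and lower semicontinuous in $Y$. If it vanishes, then differentiation with respect to the switching times and Assumption 2 give $Y=0$.

Now suppose that $\zeta_t$ does not diverge and that $\varepsilon=\limsup|\tilde c(\zeta_t)-CX_t|$ is finite. The limit set $\Lambda$ of $(X_t,\zeta_t)$ is nonempty by Lemma 5, and $|\tilde c(\zeta)-CX|\le\varepsilon$ on it. By Lemma 3 and completeness, $\Lambda$ is invariant under every piecewise constant control.

By the first property, $\Lambda$ contains a point $(X,\zeta)$ with $X\in U$. Apply to this point the controls which define $g(\tau^\circ+\theta)$. The resulting state of the model is a continuous map from $\mathbb S$ to $\mathbb R^q$, and $q\le r-1$. By (F5) it takes the same value at two antipodal points. Hence $\Lambda$ contains points $(X',\zeta')$ and $(X'',\zeta')$ with $|X'-X''|\ge\kappa_1$.

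Under any further control the states of the model remain equal. Therefore $|Cg^a(X'-X'')(g^s)^{-1}|\le2\varepsilon$ for all $g\in\mathcal G^+$. By (14), $\varepsilon\ge\delta:=\kappa_1\kappa_2/2$. □

The following example shows that nonlinear models are needed to attain $r$.

**Example 1.** Let $d=\nu=L=1$ and $S=J_1=0$. Consider

$$dx_j=-jx_j\,dt+x_{j-1}\,dW,\quad j=1,\dots,n,\qquad x_0:=u,\qquad y=x_n ,$$

where the subscripts denote components. Assumptions 2 and 3 hold, with $\gamma=1$ and $\Gamma=n$. Let $p_j$ be the Hermite polynomials normalized by $p_0=1$, $p_j'=p_{j-1}$ and $\frac12p_j''-\xi p_j'=-jp_j$.

If $d\xi_t=-\xi_tdt+dW_t$, then Itô's formula shows that $(p_1(\xi_t),\dots,p_n(\xi_t))$ solves (6). The fields of (6) are tangent to this curve and $\mathcal S_{M_1}$ never vanishes. Thus $r=1$, the moment is $p_n(\xi^*_t)$, and the degree bound of Theorem 1 is attained.

Suppose now that a non-divergent model of order $q<n$, with affine $v_k$ and $\tilde c$, reproduces the moment. The $n+1$ affine functions $v_1^j\tilde c$, $0\le j\le n$, satisfy a nontrivial relation $\sum_j\beta_jv_1^j\tilde c=0$. By Lemmas 3 and 5 there is a limit point $(\bar\xi,\bar\zeta)$ at which $v_1^j\tilde c(\bar\zeta)=p_n^{(j)}(\bar\xi)$ for all $j$. All derivatives of the nonzero polynomial $\sum_j\beta_jp_n^{(j)}$ then vanish at $\bar\xi$, which is impossible. Hence affine models need $n$ states, whereas (12) has one.

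### C. Minimal order of the response

We turn to Problem 2. Let

$$\rho(\omega)=\dim\{Y\omega:Y\in T\},\qquad\bar\rho=\max_\omega\rho(\omega),\qquad O=\{\omega:\rho(\omega)=\bar\rho\}.$$

The set $O$ is open and dense, and $\bar\rho\le\min(n,r)$.

**Theorem 3.** Suppose that Assumptions 2 and 3 hold.

(i) For every response model of order $q$, almost surely on $\{y_t-\tilde y_t\to0\}$, every limit point $(\zeta^*,\omega^*)$ satisfies $q\ge\rho(\omega^*)$.

(ii) The set $\mathcal E=\{(X\omega,\omega):X\in\mathcal M,\ \omega\in O\}$ is invariant for (3) and is a smooth bundle over $O$ with fibre $\mathbb R^{\bar\rho}$. The restriction of (3) to $\mathcal E$, with output $Cx$, is a response model of order $\bar\rho$. It satisfies $y_t-\tilde y_t\to0$ almost surely for all initial conditions with $\omega_0\in O$.

(iii) If $\omega_0\in O$ and $\sup_{t\ge0}(\|\Sigma_t\|+\|\Sigma_t^{-1}\|)<\infty$ almost surely, then the least order in Problem 2 is $\bar\rho$.

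*Proof:* Let $\mathfrak g_0$ be the ideal $\{M\in\mathfrak g:M^s=0\}$. By Lemma 1 and Assumption 3, $D^s=0$. The algebra $\mathfrak g$ is spanned by eigenvectors $N$ of $\operatorname{ad}D$, say $[D,N]=-wN$. By (5) and (11), $\Delta\mathcal S_N(\Pi)=w\mathcal S_N(\Pi)$, so $\mathcal S_N(\Pi)=0$ unless $w>0$. If $w>0$, then $-wN^s=[D^s,N^s]=0$.

It follows that $T=\{\mathcal S_M(\Pi):M\in\mathfrak g_0\}$. By Lemma 2, the orbit of $\Pi$ under $\mathfrak g_0$ is a graph over $T$. Being contained in $\mathcal M$, it equals $\mathcal M$.

Fix $\omega$, and let $\mathfrak a^\omega$ consist of the fields $x\mapsto M^ax+M^b\omega$ with $M\in\mathfrak g_0$. The map $X\mapsto X\omega$ sends $\mathcal S_M$ to this field. Hence $\mathfrak a^\omega(\Pi\omega)=T\omega$, and the orbit of $\Pi\omega$ is $\mathcal M\omega$. Since

$$e^{tD}(x,\omega)=\big(\Pi\omega+e^{tD^a}(x-\Pi\omega),\,\omega\big),$$

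Lemma 2 applies with origin $\Pi\omega$ and with $-D^a$ in place of $\Delta$. Thus $\dim\mathfrak a^\omega(x)\ge\rho(\omega)$ for all $x$, and $\mathcal M\omega$ is a graph of dimension $\rho(\omega)$.

(i) We have $\mathfrak a^\omega(x)\subset\mathcal V(x,\omega)$, so the claim follows from Lemmas 4 and 5.

(ii) Each $g\in\mathcal G$ maps $\mathcal M\omega$ onto $\mathcal Mg^s\omega$ by an invertible affine map. Hence $\rho(g^s\omega)=\rho(\omega)$, and both $O$ and $\mathcal E$ are invariant.

Given $\bar\omega\in O$, choose eigenvectors $N_1,\dots,N_{\bar\rho}\in\mathfrak g_0$ of $\operatorname{ad}D$ such that the vectors $\mathcal S_{N_i}(\Pi)\omega$ form a basis of $T\omega$ at $\omega=\bar\omega$. They do so also for nearby $\omega$. For each such $\omega$, the map

$$(\theta,\omega)\mapsto e^{\theta_1N_1}\cdots e^{\theta_{\bar\rho}N_{\bar\rho}}(\Pi\omega,\omega)$$

is the parametrization of $\mathcal M\omega$ built in the proof of Lemma 2. Take $P$ to be the orthogonal projection onto $T\omega$ for an inner product which makes $D^a$ symmetric. The triangular inversion in that proof then depends smoothly on $\omega$, so the map is a local trivialization. The convergence of the error follows from (9).

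(iii) If $\omega_{t_j}\to\omega^*$, then $\Sigma_{t_j}^{-1}\omega^*\to\omega_0$. Since $O$ is open and $\mathcal G$-invariant, $\omega^*\in O$. By (i), every model of order less than $\bar\rho$ whose error tends to zero diverges. The state of the model in (ii) is $(X'_t\omega_t,\omega_t)$, where $X'_t$ has a limit point in $\mathcal M$ by Theorem 1 and $\omega_t$ is bounded. This model therefore does not diverge. □

## V. Generic systems

In this section we compute $r$ and $\rho$ when the drift and the noise mix all directions of the state. We then draw a consequence for nonlinear systems.

### A. Linear systems

**Theorem 4.** Suppose that Assumption 1 holds, that $n>\nu$, that $\sigma(A)\cap\sigma(S)=\emptyset$, and that the Lie algebra generated by $M_0^a,\dots,M_d^a$ contains $\mathfrak{sl}_n$. Let $\Pi_0$ solve $A\Pi_0-\Pi_0S+BL=0$. Let $K$ be the largest subspace, invariant under $S,J_1,\dots,J_d$, on which all the matrices $R_k=F_k\Pi_0-\Pi_0J_k+G_kL$ vanish. Then $T=\{Y:YK=0\}$. In particular,

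$$r=n(\nu-\dim K),\qquad\rho(\omega)=\begin{cases}0,&\omega\in K,\\ n,&\omega\notin K.\end{cases}$$

*Proof:* We first work in the coordinates $(x-\Pi\omega,\omega)$. In them $D$ is block diagonal and $M^b$ becomes $\mathcal S_M(\Pi)$.

The ideal $\mathfrak g_0=\{M\in\mathfrak g:M^s=0\}$ has codimension at most $\nu^2<n^2-1$. Its image under $M\mapsto M^a$ is an ideal of $\mathfrak{sl}_n$ or $\mathfrak{gl}_n$ with codimension less than $n^2-1$. This image therefore contains $\mathfrak{sl}_n$.

Since $\mathbb C^n$ is irreducible, $H^a$ and $D^a$ are scalar by (F2). For $M\in\mathfrak g_0$, (11) then gives $e^{tD}Me^{-tD}\to\operatorname{diag}(M^a,0)$ as $t\to\infty$. Hence $\operatorname{diag}(Z,0)\in\mathfrak g$ for every $Z\in\mathfrak{sl}_n$. Taking the bracket with $M\in\mathfrak g$ and subtracting $\operatorname{diag}([Z,M^a],0)$ gives $\left[\begin{smallmatrix}0&ZM^b\\0&0\end{smallmatrix}\right]\in\mathfrak g$.

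Thus $T$ is invariant under left multiplication by $\mathfrak{sl}_n$. Products of traceless matrices span $\mathbb R^{n\times n}$, so $T$ is invariant under left multiplication by every matrix and is spanned by the products $ZM^b$. Consequently $T=\{Y:YK'=0\}$, where $K'$ is the common kernel of the elements of $T$, and

$$\operatorname{diag}(Z,0)\in\mathfrak g,\qquad\begin{bmatrix}0&Y\\0&0\end{bmatrix}\in\mathfrak g\qquad\text{for all }Z\in\mathfrak{sl}_n,\ Y\in T. \tag{15}$$

The bracket of the second matrix with $M\in\mathfrak g$ shows that $M^aY-YM^s\in T$. Hence $YM^s\in T$, and $K'$ is invariant under $M^s$.

Return to the original coordinates. We have shown that $\{(\Pi\omega,\omega):\omega\in K'\}$ is invariant under $\mathfrak g$, hence under $\hat A$ and $M_1,\dots,M_d$. Invariance under $\hat A$ and $\sigma(A)\cap\sigma(S)=\emptyset$ give $\Pi=\Pi_0$ on $K'$. Invariance under $M_k$ then gives $R_kK'=0$. Therefore $K'\subset K$.

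Conversely, $\{(\Pi_0\omega,\omega):\omega\in K\}$ is invariant under $\hat A$ and $M_1,\dots,M_d$, hence under $\mathfrak g$. Invariance under $H$ and $\sigma(H^a)\cap\sigma(H^s)=\emptyset$ give $\Pi_0=\Pi$ on $K$. Thus $\mathcal S_M(\Pi)K=0$ for all $M\in\mathfrak g$, and $K\subset K'$. □

**Corollary 1.** Let $n>\nu$. Fix a generator which is observable, in the sense that no nonzero subspace of $\ker L$ is invariant under $S,J_1,\dots,J_d$. There is a proper algebraic set of coefficients $(A,B,C,F_k,G_k)$ such that every system outside it which satisfies Assumption 1 also satisfies Assumption 2, $r=n\nu$, and $\rho(\omega)=n$ for all $\omega\ne0$.

*Proof:* It suffices to have $C\ne0$, $\sigma(A)\cap\sigma(S)=\emptyset$, the condition on $\mathfrak{sl}_n$, and $K=\{0\}$. Each of these is a maximal rank condition on a matrix with rational entries in the coefficients. For the third, the brackets of length at least two must span $\mathfrak{sl}_n$. It is therefore enough that each condition holds at one point, which is clear for the first two.

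For the third, let $F_1$ have all entries equal to one, and choose $A$ so that $M_0^a=\operatorname{diag}(2,4,\dots,2^n)$. The numbers $2^i-2^j$, $i\ne j$, are distinct and nonzero. Hence polynomials in $\operatorname{ad}M_0^a$ applied to $F_1$ give all off-diagonal matrix units, and these generate $\mathfrak{sl}_n$.

For the fourth, take $B=0$ and $G_1\ne0$. Then $\Pi_0=0$ and $\ker R_1=\ker L$, so $K=\{0\}$. □

For these systems the $n\nu$ equations of [6] cannot be replaced by fewer, unless the model diverges. If in addition Assumption 3 holds, $\Sigma_t$ and $\Sigma_t^{-1}$ are bounded and $\omega_0\ne0$, then every solution of [6, Problem 1] has a state which diverges almost surely.

### B. Nonlinear systems

Consider now, as in [6, Theorem 2], a nonlinear system and a nonlinear generator whose coefficients and output maps are smooth and vanish at the origin.

**Corollary 2.** Suppose that their linearizations satisfy the hypotheses of Theorem 4, with $K=\{0\}$ and $C\ne0$. There is a neighborhood $U$ of the origin of $\mathbb R^{n+\nu}$ with the following property. For every model (8) of order $q<n-\nu$, almost surely on $\{y_t-\tilde y_t\to0\}$, the process $(x_t,\omega_t,\zeta_t)$ has no limit point with $(x^*,\omega^*)\in U\setminus\{0\}$. If the generator is linear, the same holds for $q<n$.

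*Proof:* The Stratonovich fields $V_k$ of the interconnection vanish at the origin and have Jacobians $M_k$ there. The linearization satisfies Assumption 2, so the origin is observable, and so are all nearby points.

Let $N_1,\dots,N_m$ be a basis of $\mathfrak g_0$. By (15), the vectors $N_iz$ span $\mathbb R^n\times\{0\}$ for every $z\ne0$. By compactness, the $n$-th singular value of $[N_1z\ \cdots\ N_mz]$ is at least $\kappa|z|$ for some $\kappa>0$.

The Lie algebra generated by the $V_k$ contains fields of the form $N_iz+O(|z|^2)$. For small $z\ne0$ they span a space of dimension at least $n$, so $\dim\mathcal V(z)\ge n-\nu$. If the generator is linear, their $\omega$-components equal $N_i^s\omega=0$, so $\dim\mathcal V(z)=n$. The claim follows from Lemma 4. □

## VI. Divergent models

In this section we show that the clause on divergence in Theorem 2 is necessary. The model below stores the history of the noise in the digits of its state, and it is of theoretical interest only.

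**Theorem 5.** Suppose that Assumption 1 holds. There is a complete moment model of order $d+1$, one of whose states is the time, which reproduces the moment from the zero initial condition.

*Proof:* We first approximate the moment from inexact samples of the noise. For integers $j\ge0$, let $X^j_t=g_{t,j}\cdot0$. By Proposition 1 there are strictly increasing integers $b_j>j$ such that $\sup_{t\ge b_j}|X^j_t-X_t|\le2^{-j}$ outside an event of probability $2^{-j}$.

The Euler scheme for the Itô form of (6) converges uniformly on bounded intervals, in probability, as the mesh tends to zero. We can therefore choose a grid $0=t_0<t_1<\cdots$, tending to infinity and containing the integers, with the following property. Outside an event of probability $2^{-j}$, the Euler iterates $E^j_i$ started from zero at time $j$ satisfy

$$|E^j_i-X^j_t|\le2^{-j}\qquad\text{for }t_i\in[b_j,b_{j+1}],\ t\in[t_i,t_{i+2}].$$

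The iterate $E_i^j$ is a polynomial in the increments $I_l=W_{t_l}-W_{t_{l-1}}$ with $j<t_l\le t_i$. Hence there are $\varepsilon_l>0$ such that, outside another event of probability $2^{-j}$, these iterates change by at most $2^{-j}$ when each component of each $I_l$ changes by at most $\varepsilon_l$. Both choices are possible because each bounded time interval is involved for only finitely many $j$.

Let $c_i$ be the polynomial $CE^j_i$, where $b_j\le t_i<b_{j+1}$, and let $c_i=0$ if $t_i<b_0$. By the Borel–Cantelli lemma, almost surely

$$\sup_{t\in[t_i,t_{i+2}]}|c_i(\hat I_1,\dots,\hat I_i)-CX_t|\to0 \tag{16}$$

whenever $\hat I_l$ is componentwise within $\varepsilon_l$ of $I_l$ for all large $l$. Note that any fixed $\hat I_l$ is absent from $c_i$ for large $i$.

Next we record each component of $W$ in one scalar state $m_t$. We describe one component and omit its index. Choose a nonzero smooth function $\alpha_i$, compactly supported in $(t_{i-1},t_i)$, and then an integer $N_i\ge8$, such that outside an event of probability $2^{-i}$

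$$\Big|\int\alpha_i\,dW-I_i\Big|\le\frac{\varepsilon_i}2,\qquad\sup_t\Big|\int_{t_{i-1}}^t\alpha_i\,dW\Big|\le\frac{\varepsilon_iN_i}{64}.$$

Let $\mu_0=1$ and $\mu_i=\mu_{i-1}/N_i$. On $[t_{i-1},t_i]$ set

$$dm_t=\mu_i\Big(\frac{4\alpha_i(t)}{\varepsilon_i}\,dW_t-\beta_i(t)\sin\frac{2\pi m_t}{\mu_i}\,dt\Big), \tag{17}$$

where $\beta_i\ge0$ is smooth and supported in $(t_{i-1},t_i)$, to the right of the support of $\alpha_i$.

The first term adds $4\varepsilon_i^{-1}\int\alpha_i\,dW$ to $m/\mu_i$. The second then moves $m/\mu_i$ monotonically toward its nearest integer, which we call $k_i$. Given the past, the value reached after the first phase is Gaussian with a fixed positive variance. Outside an event of probability $2^{-i}$, its distance from $\mathbb Z+\frac12$ therefore exceeds a positive constant which depends only on $i$. We take $\int\beta_i$ so large that in this case $|m_{t_i}-k_i\mu_i|\le\mu_{i+1}$.

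Almost surely none of the exceptional events occurs for large $i$. For such $i$ we have $|m_{t_{i-1}}/\mu_i-N_ik_{i-1}|\le1$, and hence

$$\Big|\frac{\varepsilon_i}4(k_i-N_ik_{i-1})-I_i\Big|\le\frac32\cdot\frac{\varepsilon_i}4+\frac{\varepsilon_i}2<\varepsilon_i .$$

Moreover, during $[t_{i-1},t_i]$ the state moves by at most $\mu_{i-1}/16+\mu_i/2\le\mu_{i-1}/8$. Thus, for all $t\ge t_i$,

$$|m_t-k_i\mu_i|\le\mu_{i+1}+\frac18\sum_{l\ge i}\mu_l\le\Big(\frac18+\frac17\Big)\mu_i<\frac{\mu_i}3 .$$

Let $R$ be a smooth function equal to $k$ on $[k-\frac13,k+\frac13]$ for every integer $k$, and define

$$\hat I_i(m)=\frac{\varepsilon_i}4\Big(R\big(m/\mu_i\big)-N_iR\big(m/\mu_{i-1}\big)\Big).$$

Then $|\hat I_i(m_t)-I_i|<\varepsilon_i$ for all large $i$ and all $t\ge t_i$.

Finally, take $d$ such states and one more state $\tau$, with $d\tau=dt$, which replaces $t$ in (17). Extend the coefficients of (17) by zero for $\tau<0$. They are smooth and bounded on bounded intervals of $\tau$, so the model is complete. Its Itô and Stratonovich forms coincide. Let $\chi_i$ be smooth nonnegative functions, supported in $(t_i,t_{i+2})$, whose sum is one on $[t_1,\infty)$. By (16), the smooth output

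$$\tilde c(\tau,m)=\sum_i\chi_i(\tau)\,c_i\big(\hat I_1(m),\dots,\hat I_i(m)\big)$$

reproduces the moment. □

## VII. Conclusions

We have determined the number of states needed to generate the moment of an observable linear stochastic system whose Lyapunov exponents lie below those of the generator. Among smooth time-invariant models which do not diverge, this number is the rank $r$ in (10), and a polynomial model attains it. It can equal one when every affine model needs $n$ states. For $n>\nu$ and an observable generator it is generically $n\nu$, and some approximation of the kind proposed in [6] is then unavoidable for any smaller non-divergent model.

Two questions remain open. The optimal response model of Theorem 3 reads $\omega_t$ and evolves on a bundle, and for models on $\mathbb R^q$ which read only $u_t$ we have proved just the lower bound. For nonlinear systems we have obtained only the local lower bound of Corollary 2.

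## Appendix

We state here the quoted results in the form in which they are used.

**(F1)** Let $A_1,A_2,\dots$ be i.i.d. matrices with $E\log^+\|A_1\|<\infty$. Then $\frac1j\log\|A_j\cdots A_1\|$ and $\frac1j\log\|A_1\cdots A_j\|$ converge almost surely to the same constant [18]. If either product tends to zero almost surely, then this constant is negative [9, Lemma 3.4].

**(F2)** Let $\mathfrak g$ be a finite-dimensional real Lie algebra. Its radical $\mathfrak r$ is the orthogonal complement of $[\mathfrak g,\mathfrak g]$ for the Killing form, and $\mathfrak g=\mathfrak r+[\mathfrak g,\mathfrak g]$. The radical acts by scalars in every finite-dimensional irreducible complex representation [19, Chapter I, §§5–6].

**(F3)** Consider a Stratonovich equation with smooth fields $Z_k$, and the control system $\dot p=Z_{w(t)}(p)$ with piecewise constant $w$. If a control trajectory is defined on $[0,\tau]$ and ends in an open set, then the diffusion with the same initial state is in that set at time $\tau$ with positive probability. For affine fields the converse also holds. This is the support theorem [20], after localization.

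**(F4)** If the Lie algebra generated by a family of smooth vector fields spans the tangent space of an $r$-dimensional manifold at every point, then for each $p$ there are fields $Y_1,\dots,Y_r$ in the family such that $\tau\mapsto\exp(\tau_rY_r)\cdots\exp(\tau_1Y_1)(p)$ has rank $r$ at some $\tau\in(0,\infty)^r$ [21].

**(F5)** A continuous map from a sphere in $\mathbb R^r$ to $\mathbb R^q$, with $q\le r-1$, takes the same value at some pair of antipodal points (the Borsuk–Ulam theorem).
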